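\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\WW}{\mathbf W}
\newcommand{\D}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Forward-backward stochastic control under initial-terminal cost coupling: second-order information from the first-order adjoint equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Shi and Wu proved a local maximum principle, on convex control domains, for decoupled forward-backward systems whose cost couples the terminal forward state with the initial backward state. For such systems, with coefficients Lipschitz in the state and costs of quadratic growth, we prove minimum conditions on arbitrary Borel control domains, with the control entering the diffusion. For deterministic data that are only once continuously differentiable in the state, a Peng-type inequality holds whose quadratic term is an explicit function of the optimal trajectory and the first-order adjoint processes. It covers every control value whose diffusion matrix has its range inside that of the optimal one, and hence the whole domain wherever the optimal diffusion has full row rank. For data with bounded continuous second derivatives the range condition disappears. We then obtain a family of inequalities that contains the condition of Peng and Hu and is strictly stronger than it. Random data are allowed, but the gain is then confined to the Brownian components on which the data do not depend. In a mean-variance problem with a cardinality constraint, the new condition rejects a strategy that satisfies Peng's inequality, and it is sufficient for optimality among strategies that are almost everywhere nonzero.
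\end{abstract}

\section{Introduction}\label{sec1}

The trade-off between expected return and variance goes back to Markowitz \cite{M}. Zhou and Li \cite{ZL} solved its continuous-time version by linear-quadratic methods. Consider a market with one bond and $d$ stocks. Let $r_\cdot$ be the interest rate, $B_\cdot$ the row vector of excess returns and $D_\cdot$ the volatility matrix. These are bounded deterministic measurable functions, and $DD^\top$ is uniformly positive definite. If $u_t$ lists the amounts held in the stocks, the wealth follows
\begin{equation}\label{wealth}
\dd x_t=(r_tx_t+B_tu_t)\,\dd t+u_t^\top D_t\,\dd W_t,\qquad x_0=a,
\end{equation}
and the investor minimizes $\Var[x_T]-\lambda\E x_T$.

Li, Shi and Wu \cite{LSW} used the backward state $y_t=\E[x_T|\mathcal F_t]$ to write this criterion as $\E[(x_T-y_0)^2-\lambda x_T]$. This led them to controlled forward-backward stochastic differential equations (FBSDEs) with the cost
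\begin{equation}\label{cost}
J(u_\cdot)=\E\Big[\int_0^Tf(t,x_t,y_t,z_t,u_t)\,\dd t+\Phi(x_T,y_0)\Big].
\end{equation}
Their main result \cite[Theorem 2.4]{LSW} is a stochastic maximum principle (SMP) in the local form of \cite{P93}. If the control domain $U$ is convex and the data are continuously differentiable in the state and the control, then $\ip{H_u}{v-\bar u_t}\ge0$ for all $v\in U$.

Minimum lots or a cap on the number of stocks make $U$ nonconvex. For nonconvex domains and controlled diffusions, the standard necessary condition is that of Peng \cite{P90}, which involves a second-order adjoint equation. It was extended to mean-field systems in \cite{BDL}; see \cite{SS} for a recent approach. For FBSDEs, Yong \cite{Y}, who allowed mixed initial-terminal conditions, and Wu \cite{W} treated $z$ as a control. Hu \cite{H} found the explicit global SMP for recursive utilities, and Hu, Ji and Xue \cite{HJX} treated fully coupled systems. Recent extensions cover delays \cite{L} and convex quadratic generators with unbounded terminal values \cite{HLW}. All these works rest on second-order expansions in the state, whereas criteria such as the semivariance are not twice differentiable. Frankowska, Zhang and Zhang \cite{FZZ} need only one adjoint equation for forward systems, but their first-order condition concerns only directions tangent to $U$ at $\bar u_t$.

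Dynamic programming suggests that more is true. If a forward Markovian problem has a smooth value function $V$, the martingale integrand of the first-order adjoint is $\varpi=V_{xx}\bar\sigma$, so it already carries second-order information. See \cite[Chapter 5]{YZ}, and \cite{NSW} for recursive costs. For \eqref{cost}, however, the usual Bellman principle fails, and once differentiable data with degenerate noise would not give a smooth value function in any case.

This paper makes three contributions. We describe them for deterministic data.

\noindent (i) Let the data be $C^1$ in the state and continuous in the control, with the Lipschitz and growth bounds of Section~\ref{sec2}. Using only the Hamiltonian $H$ and the adjoint equation of \cite{LSW}, put $M_t=\bar\sigma_t^\top\varpi_t-\bar z_t^\top\bar H_z$. Theorem~\ref{thm1} shows that $M_t$ is symmetric and that
\[
H(t,\bar x_t,\bar y_t,\bar z_t+\bar z_t\Delta,v)-\bar H-\ip{\bar H_z}{\bar z_t\Delta}+\tfrac12\ip{M_t\Delta}{\Delta}\ge0
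\]
whenever $v\in U$ and $\sigma(t,\bar x_t,v)=\bar\sigma_t(I+\Delta)$. Where $\bar\sigma_t$ has full row rank, this is a global SMP on all of $U$, with no second derivatives and no second-order adjoint equation.

\noindent (ii) If the data also have bounded continuous second derivatives in the state, Theorem~\ref{thm2} gives an inequality for every $v\in U$ and every matrix $\Delta$. The choice $\Delta=0$ is the condition of Peng and Hu, and the other choices strengthen it. For instance, if the generator and the running cost do not depend on $z$, an explicit positive semi-definite matrix can be subtracted from Peng's second-order adjoint.

\noindent (iii) For \eqref{wealth} with a $C^1$ criterion of the form $\E\Phi(x_T,\E x_T)$, an optimal portfolio solves a static mean-variance problem over $U$ whenever it is nonzero. For the mean-variance criterion with a cardinality constraint, this condition is also sufficient among almost everywhere nonzero strategies, while Peng's inequality is not.

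For random data, $\Delta$ may act only on the Brownian components that do not enter the data. Remark~\ref{sharp} shows that neither this restriction nor the range condition in (i) can be dropped.

The method is to vary the noise together with the control. Using $v$ during a fraction $\theta$ of the time moves the trajectory by $O(\sqrt\theta)$, but it changes the averaged covariance only by $O(\theta)$. We feed the optimal control with a new Brownian motion, built from the old one, which absorbs the part of order $\sqrt\theta$ lying in the range of $\bar\sigma$. Averaging covariances by fast switching is a classical idea from relaxed control \cite{ENJ}. In (ii) we also use Peng's second-order adjoint and Hu's representation of the first variation of the backward state.

Section~\ref{sec2} formulates the problem and proves the maximum principles. Section~\ref{sec3} applies them to portfolio selection, and Section~\ref{sec4} concludes.

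\section{A coupled control problem on a general control domain}\label{sec2}

Let $W=(W^1,\dots,W^d)^\top$ be a Brownian motion on $[0,T]$ with augmented filtration $\mathbb F=(\mathcal F_t)$. Matrices carry the scalar product $\ip{A}{A'}=\operatorname{tr}(A^\top A')$. For a process $\xi$ we write
\[
\|\xi\|_*^2=\E\sup_{t\le T}|\xi_t|^2,\qquad
\|\xi\|_2^2=\E\int_0^T|\xi_t|^2\dd t,\qquad
\|\xi\|_{1,2}^2=\E\Big(\int_0^T|\xi_t|\,\dd t\Big)^2 .
\]
For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. We use two standard facts.

\noindent (F1) Let $\beta>1$. Consider a backward equation with a uniformly Lipschitz generator $F$, whose terminal value and $\int_0^T|F(t,0,0)|\dd t$ lie in $L^\beta$. It has a unique solution with $\sup_t|Y_t|$ and $(\int_0^T|Z_t|^2\dd t)^{1/2}$ in $L^\beta$. Their norms are at most a constant times those of the data \cite{BDHPS}.

\noindent (F2) Let $E$ be a complete finite measure space. The projection on $E$ of a product measurable subset of $E\times\R^j$ is measurable, and the subset has a measurable selection over its projection \cite[Chapter III]{CV}.

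Let $U\subseteq\R^k$ be a nonempty Borel set. The admissible set $\mathcal U_{ad}$ consists of the progressive $U$-valued processes with $\|u\|_2<\infty$. The state $\Theta=(x,y,z)\in\R^n\times\R^m\times\R^{m\times d}$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
&\dd x_t=b(t,x_t,u_t)\,\dd t+\sigma(t,x_t,u_t)\,\dd W_t,\\
&\dd y_t=-g(t,\Theta_t,u_t)\,\dd t+z_t\,\dd W_t,\\
&x_0=a,\qquad y_T=h(x_T).
\end{aligned}\right.
\end{equation}

\noindent\textbf{Assumption (H1)} i) $b,\sigma,g$ are progressive and $h$ is $\mathcal F_T$-measurable.

\noindent ii) $b,\sigma,g$ are continuous in $(\Theta,u)$. For each $u$, the functions $b,\sigma,g,h$ are $C^1$ in $\Theta$, with derivatives bounded by a constant $L$.

\noindent iii) $|b(t,0,u)|+|g(t,0,u)|\le\alpha_t+L|u|$ and $|\sigma(t,0,u)|\le\alpha_t'+L|u|$, where $\|\alpha\|_{1,2}+\|\alpha'\|_2+\|h(0)\|_2<\infty$.

\medskip
\noindent\textbf{Assumption (H2)} i) $f$ is progressive and $\Phi$ is $\mathcal F_T$-measurable.

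\noindent ii) $f$ is continuous in $(\Theta,u)$ and $C^1$ in $\Theta$ for each $u$, and $\Phi$ is $C^1$.

\noindent iii) $|f|\le L(1+|\Theta|^2+|u|^2)$, $|f_\Theta|\le L(1+|\Theta|+|u|)$, $|\Phi|\le L(1+|x|^2+|y|^2)$ and $|\nabla\Phi|\le L(1+|x|+|y|)$.

\medskip
These are the assumptions of \cite{LSW} without convexity of $U$ and without differentiability in $u$. Under them, \eqref{state} is uniquely solvable and \eqref{cost} is finite. The next assumption is imposed only where stated.

\medskip
\noindent\textbf{Assumption (H3)} For each $u$, the functions $b,\sigma,g,h,f,\Phi$ are $C^2$ in the state variables, with second derivatives bounded by $L$.

\medskip
\noindent\textbf{Problem (FBIT)} Minimize \eqref{cost} over $\mathcal U_{ad}$ subject to \eqref{state}.

\medskip
Fix $d_0\in\{0,\dots,d\}$ such that $b,\sigma,g,h,f,\Phi$ depend on $\omega$ only through $W^1,\dots,W^{d_0}$. The value $d_0=d$ is always possible, and $d_0=0$ means that the data are deterministic. Set
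\[
\mathbb D=\{\Delta\in\R^{d\times d}:\ \text{the first $d_0$ rows of $\Delta$ vanish}\}.
\]
By the \emph{natural norm} we mean $\|\cdot\|_{1,2}$ for $b$ and $g$, $\|\cdot\|_2$ for $\sigma$ and $h$, and the $L^1$ norm for $f$ and $\Phi$.

\subsection{Variational analysis}

Let $W'$ be a $d$-dimensional Brownian motion independent of $W$, defined on an extension of the probability space. Let $\WW$ be the $2d$-dimensional column $(W,W')$ and $\mathbb F'$ its augmented filtration. A \emph{mixture} consists of constants $\theta_0,\theta_1>0$ with $\theta_0+\theta_1=1$ and of the following $\mathbb F'$-progressive processes.

\noindent (a) Two $U$-valued processes $u^0,u^1$ with $\|u^i\|_2<\infty$.

\noindent (b) Two $\R^{2d\times d}$-valued processes $G^0,G^1$, whose first $d_0$ rows are those of $I_d$, such that
\begin{equation}\label{cov}
\theta_0G^0(G^0)^\top+\theta_1G^1(G^1)^\top=I_{2d}.
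\end{equation}

\noindent (c) Two It\^o processes
\[
X_t=a+\int_0^t\beta\,\dd s+\int_0^t\Sigma\,\dd\WW,\qquad
Y_t=Y_0-\int_0^t\gamma\,\dd s+\int_0^tZ\,\dd\WW,
\]
with $Y_0\in\R^m$ and $\|\beta\|_{1,2}+\|\gamma\|_{1,2}+\|\Sigma\|_2+\|Z\|_2<\infty$.

The intended meaning is that $u^i$ is used during a fraction $\theta_i$ of the time, and that $\dd\WW$ is then realized as $G^i\dd W$. Put $\Theta^{[i]}=(X,Y,ZG^i)$ and $\psi^{[i]}_t=\psi(t,\Theta^{[i]}_t,u^i_t)$ for $\psi=b,\sigma,g,f$. The cost, the residual and the size of the mixture are
\begin{align*}
J_{\rm mix}&=\E\Big[\int_0^T\sum_i\theta_if^{[i]}\dd t+\Phi(X_T,Y_0)\Big],\\
\mathcal R&=\Big\|\beta-\sum_i\theta_ib^{[i]}\Big\|_{1,2}+\Big(\sum_i\theta_i\|\Sigma G^i-\sigma^{[i]}\|_2^2\Big)^{1/2}
+\Big\|\gamma-\sum_i\theta_ig^{[i]}\Big\|_{1,2}+\|Y_T-h(X_T)\|_2,\\
\mathcal B&=1+\|X\|_*+\|Y\|_*+\|Z\|_2+\|u^0\|_2+\|u^1\|_2.
\end{align*}
The first lemma says that mixtures can be imitated by controls adapted to $W$ alone.

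\begin{lemma}\label{mix}
Under (H1)--(H2) there is a constant $C$, depending only on $L$, $T$ and the dimensions, such that every mixture satisfies
\[
\inf_{u\in\mathcal U_{ad}}J(u)\le J_{\rm mix}+C(\mathcal B+\mathcal R)\mathcal R .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} Call a process elementary if it takes finitely many values and, for some dyadic grid $t_j=jT2^{-\nu}$, equals on each $[t_j,t_{j+1})$ a Borel function of $\WW_{t_0},\dots,\WW_{t_j}$. Elementary processes are dense for $\|\cdot\|_2$ and $\|\cdot\|_{1,2}$. If the process being approximated takes values in a given set, we can preserve this by moving each of the finitely many values to an almost nearest point of that set. This applies to $u^0$, to $u^1$, and to the pair $(G^0,G^1)$, which ranges over a compact set.

Keep $Y_0$ fixed. By continuity, the growth conditions and Vitali's theorem, $J_{\rm mix}$, $\mathcal R$ and $\mathcal B$ converge along such approximations. We may therefore assume that $u^i,G^i,\beta,\gamma,\Sigma,Z$ are elementary on every grid with $\nu$ large. All limits below are taken as $\nu\to\infty$.

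\emph{Step 2: construction of the noise.} Let $\chi^0$ be the indicator of $\bigcup_j[t_j,t_j+\theta_0T2^{-\nu})$, and let $\chi^1=1-\chi^0$. For $\varphi\in L^1(0,T)$,
\begin{equation}\label{avg}
\int_0^t\chi^i\varphi\,\dd s\longrightarrow\theta_i\int_0^t\varphi\,\dd s\quad\text{uniformly in }t.
\end{equation}
Define an $\mathbb F$-adapted process in $\R^{2d}$, one grid interval after another, by
\[
\tilde\WW_0=0,\qquad \dd\tilde\WW_t=\sum_i\chi^i_t\hat G^i_t\,\dd W_t .
\]
Here $\hat G^i$ on $[t_j,t_{j+1})$ is the Borel function defining $G^i$, evaluated at $\tilde\WW_{t_0},\dots,\tilde\WW_{t_j}$. By \eqref{cov}, the conditional law of $\tilde\WW_{t_{j+1}}-\tilde\WW_{t_j}$ given $\mathcal F_{t_j}$ is centered Gaussian with covariance $T2^{-\nu}I_{2d}$. Hence the grid values of $\tilde\WW$ have exactly the law of those of $\WW$.

Join these values by independent Brownian bridges on an auxiliary extension. This gives a Brownian motion $\hat\WW$. Summing fourth moments over the grid intervals shows that $\E\sup_t|\tilde\WW_t-\hat\WW_t|^4=O(2^{-\nu})$.

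For any functional of $\WW$, a hat denotes the same functional of $\hat\WW$. This operation preserves joint laws. Hatted elementary processes involve only past grid values of $\tilde\WW$, so they are $\mathbb F$-adapted. Therefore $\tilde u=\sum_i\chi^i\hat u^i$ belongs to $\mathcal U_{ad}$, and
\[
\tilde X_t=a+\int_0^t\hat\beta\,\dd s+\int_0^t\hat\Sigma\,\dd\tilde\WW,\qquad
\tilde Z=\sum_i\chi^i\hat Z\hat G^i,\qquad
\tilde Y_t=Y_0-\int_0^t\hat\gamma\,\dd s+\int_0^t\tilde Z\,\dd W
\]
are $\mathbb F$-adapted. We have $\tilde X-\hat X=\hat\Sigma(\tilde\WW-\hat\WW)$ and $\tilde Y-\hat Y=\hat Z(\tilde\WW-\hat\WW)$. Both differences tend to zero in $\|\cdot\|_*$.

\emph{Step 3: the coefficients.} Put $\tilde\Theta=(\tilde X,\tilde Y,\tilde Z)$. We claim that, in the natural norms and for $\psi=b,\sigma,g,f$,
\begin{equation}\label{hat}
\begin{gathered}
\psi(\cdot,\tilde\Theta,\tilde u)-\sum_i\chi^i\widehat{\psi^{[i]}}\to0,\\
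h(\tilde X_T)-\widehat{h(X_T)}\to0,\qquad \Phi(\tilde X_T,Y_0)-\widehat{\Phi(X_T,Y_0)}\to0 .
\end{gathered}
\end{equation}
By Step 2 and the bounds on the derivatives, we may replace $(\tilde X,\tilde Y)$ by $(\hat X,\hat Y)$. For deterministic data nothing then remains to be proved.

For random data we must also control $(\psi-\hat\psi)(t,\hat\Theta^{[i]}_t,\hat u^i_t)$. The first $d_0$ components of $\hat\WW$ agree on the grid with those of $W$. A random variable $\xi$ depending only on $W^1,\dots,W^{d_0}$ can be approximated in probability by a function $\xi'$ of finitely many of their dyadic values. For large $\nu$ we have $\hat\xi'=\xi'$, and $\hat\xi-\hat\xi'$ has the law of $\xi-\xi'$. Thus $\hat\xi-\xi\to0$ in probability.

Apply this to $\xi=\psi(t,\Theta,u)$ for the finitely many values $u$ of $u^0$ and $u^1$. By the local Lipschitz bounds, the convergence is locally uniform in $\Theta$. The law of $\hat\Theta^{[i]}$ does not depend on $\nu$, so $(\psi-\hat\psi)(t,\hat\Theta^{[i]}_t,\hat u^i_t)\to0$ in measure. The growth conditions dominate this difference by a sum of processes with finite natural norms and with laws independent of $\nu$. Vitali's theorem gives the first line of \eqref{hat}. The same argument applies to $h$ and $\Phi$.

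\emph{Step 4: stability.} The process $\tilde\Theta$ solves \eqref{state} with control $\tilde u$ up to the errors
\begin{align*}
e^b_t&=\int_0^t\big(\hat\beta-b(s,\tilde X,\tilde u)\big)\dd s, &
e^\sigma&=\sum_i\chi^i\hat\Sigma\hat G^i-\sigma(\cdot,\tilde X,\tilde u),\\
e^g_t&=\int_0^t\big(\hat\gamma-g(s,\tilde\Theta,\tilde u)\big)\dd s, &
e^h&=\tilde Y_T-h(\tilde X_T).
\end{align*}
Let $\mathcal R_\nu=\|e^b\|_*+\|e^\sigma\|_2+\|e^g\|_*+\|e^h\|_2$. Use \eqref{hat}, remove the hats by equality in law, and apply \eqref{avg} with dominated convergence. This yields
\[
\limsup\mathcal R_\nu\le\mathcal R,\qquad
\tilde J:=\E\Big[\int_0^Tf(t,\tilde\Theta,\tilde u)\dd t+\Phi(\tilde X_T,Y_0)\Big]\to J_{\rm mix}.
\]
Similarly, $\|\tilde Z\|_2^2\to\sum_i\theta_i\|ZG^i\|_2^2=\|Z\|_2^2$ by \eqref{cov}.

Let $(x,y,z)$ be the exact solution of \eqref{state} for $\tilde u$. Apply Gronwall's lemma to $x-(\tilde X-e^b)$, and (F1) to $y-(\tilde Y+e^g)$. We obtain
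\[
\|x-\tilde X\|_*+\|y-\tilde Y\|_*+\|z-\tilde Z\|_2\le C\mathcal R_\nu .
\]
The linear growth of $f_\Theta$ and $\nabla\Phi$ now gives $\limsup|J(\tilde u)-\tilde J|\le C(\mathcal B+\mathcal R)\mathcal R$, and the lemma follows.
\end{proof}

From now on, $\bar u$ is an optimal control with state $\bar\Theta=(\bar x,\bar y,\bar z)$. A bar denotes evaluation along it, for instance $\bar\sigma_t=\sigma(t,\bar x_t,\bar u_t)$ and $\bar\Phi_y=\Phi_y(\bar x_T,\bar y_0)$. Write $\delta\sigma_t(v)=\sigma(t,\bar x_t,v)-\bar\sigma_t$.

Fix $v\in\mathcal U_{ad}$ and bounded $\mathbb F$-progressive $\mathbb D$-valued processes $\Delta$ and $\Upsilon$, with $\Upsilon^\top=-\Upsilon$. Put
\begin{equation}\label{GA}
\rho=\delta\sigma(v)-\bar\sigma\Delta,\qquad \Gamma=I+\Delta,\qquad A=\Delta+\tfrac12\Delta\Delta^\top+\Upsilon .
\end{equation}
Then $A\in\mathbb D$ and $A+A^\top=\Gamma\Gamma^\top-I$. We treat two cases together:
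\[
\text{Case A: } \rho=0;\qquad\qquad \text{Case B: (H3) holds and $\rho$ is bounded.}
\]

For variations $\Theta^{(1)},\Theta^{(2)}$ of the state and $\psi=b,\sigma,g,f$, set
\[
\D_1\psi=\bar\psi_\Theta\Theta^{(1)},\qquad
\D_2\psi=\bar\psi_\Theta\Theta^{(2)}+\tfrac12\bar\psi_{\Theta\Theta}(\Theta^{(1)},\Theta^{(1)}).
\]
Define $\D_ih$ and $\D_i\Phi$ in the same way from the variations of $x_T$ and $(x_T,y_0)$.

In Case B, following Hu \cite{H}, let $(\Pi,\Xi^1,\dots,\Xi^d)$ solve the $\R^{m\times n}$-valued equation
\begin{equation}\label{Pi}
\dd\Pi_t=-\Big(\Pi_t\bar b_x+\sum_j\Xi^j_t\bar\sigma^j_x+\bar g_\Theta K_t\Big)\dd t+\sum_j\Xi^j_t\,\dd W^j_t,\qquad \Pi_T=\bar h_x .
\end{equation}
Here $\sigma^j$ is the $j$th column of $\sigma$, and $K_t$ is the linear map
\[
K_tx=\Big(x,\ \Pi_tx,\ \big((\Xi^j_t+\Pi_t\bar\sigma^j_x)x\big)_{j\le d}\Big).
\]
Equation \eqref{Pi} is linear with bounded coefficients and data. By (F1), $\sup_t|\Pi_t|$ and $\int_0^T|K_t|^2\dd t$ have moments of all orders. The first variation is defined by
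\begin{equation}\label{var1}
\dd x^{(1)}=\D_1b\,\dd t+\D_1\sigma\,\dd W+\rho\,\dd W',\qquad x^{(1)}_0=0,\qquad \Theta^{(1)}=Kx^{(1)} .
\end{equation}
Then $\sup_t|x^{(1)}_t|$ and $\int_0^T|\Theta^{(1)}|^2\dd t$ have all moments. It\^o's formula gives
\[
\dd y^{(1)}=-\D_1g\,\dd t+z^{(1)}\dd W+\Pi\rho\,\dd W',\qquad y^{(1)}_T=\D_1h,\qquad y^{(1)}_0=0 .
\]
In Case A we put $\Pi=0$ and $\Theta^{(1)}=0$ and omit all terms with second derivatives, so that (H3) is not used.

In both cases, let $\zeta=\bar z\Delta+\Pi\rho$ and $\delta\psi=\psi(t,\bar x,\bar y,\bar z+\zeta,v)-\bar\psi$. The second variation solves the linear system
\begin{equation}\label{var2}
\left\{\begin{aligned}
\dd x^{(2)}&=(\D_2b+\delta b)\,\dd t+(\D_2\sigma+\bar\sigma A+\rho\Gamma^\top)\,\dd W
+\big(\sigma_x(t,\bar x,v)x^{(1)}-(\D_1\sigma)\Gamma\big)\dd W',\\
\dd y^{(2)}&=-(\D_2g+\delta g)\,\dd t+(z^{(2)}+\bar zA+\Pi\rho\Gamma^\top)\,\dd W+z'\,\dd W',\\
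x^{(2)}_0&=0,\qquad y^{(2)}_T=\D_2h .
\end{aligned}\right.
\end{equation}
By (F1), it has a unique $\mathbb F'$-adapted solution with $\|x^{(2)}\|_*$, $\|y^{(2)}\|_*$, $\|z^{(2)}\|_2$ and $\|z'\|_2$ finite.

\begin{lemma}\label{varineq}
Under (H1)--(H2), in Case A and in Case B,
\[
\E\Big[\int_0^T(\D_2f+\delta f)\,\dd t+\D_2\Phi\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
For small $\epsilon>0$ we construct a mixture with $\theta_1=\epsilon^2$, $u^0=\bar u$, $u^1=v$ and
\[
X=\bar x+\epsilon x^{(1)}+\epsilon^2x^{(2)},\qquad Y=\bar y+\epsilon y^{(1)}+\epsilon^2y^{(2)} .
\]

\emph{The matrices $G^i$.} We have $\theta_0I+\theta_1\Gamma\Gamma^\top=I+\epsilon^2(A+A^\top)$. Hence
\[
(I-\epsilon^2A)(\theta_0I+\theta_1\Gamma\Gamma^\top)(I-\epsilon^2A)^\top=I+O(\epsilon^4)
\]
uniformly in $(t,\omega)$. Since $A\in\mathbb D$, the upper left $d_0\times d_0$ block of this matrix is the identity. Its lower triangular Cholesky factor $F$ therefore equals $I+O(\epsilon^4)$ and has the same first $d_0$ rows as $I$. Put
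\[
\Lambda=F^{-1}(I-\epsilon^2A)=I-\epsilon^2A+O(\epsilon^4),\qquad
\Lambda'=\big(I+\epsilon^2\theta_0^{-1}\Gamma^\top\Gamma\big)^{-1/2}=I+O(\epsilon^2),
\]
\[
G^0=\begin{pmatrix}\Lambda\\-\epsilon\theta_0^{-1}\Lambda'\Gamma^\top\end{pmatrix},\qquad
G^1=\begin{pmatrix}\Lambda\Gamma\\ \epsilon^{-1}\Lambda'\end{pmatrix}.
\]
Block multiplication verifies \eqref{cov}. The first $d_0$ rows of $G^0$ and $G^1$ are those of $I$.

Reading off $\Sigma$ and $Z$ from \eqref{var1}--\eqref{var2}, we find, in $\|\cdot\|_2$,
\begin{equation}\label{phases}
\begin{aligned}
\Sigma G^0&=\bar\sigma+\epsilon\D_1\sigma+\epsilon^2\D_2\sigma+O(\epsilon^3), &
\Sigma G^1&=\sigma(t,\bar x,v)+\epsilon\sigma_x(t,\bar x,v)x^{(1)}+O(\epsilon^2),\\
ZG^0&=\bar z+\epsilon z^{(1)}+\epsilon^2z^{(2)}+O(\epsilon^3), &
ZG^1&=\bar z+\zeta+O(\epsilon).
\end{aligned}
\end{equation}
On the left, the terms containing $A$ and $\Gamma^\top$ cancel. On the right, we used $\bar\sigma\Gamma+\rho=\sigma(t,\bar x,v)$ and $\bar z\Gamma+\Pi\rho=\bar z+\zeta$.

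\emph{Expansion of the data.} For $\psi=b,\sigma,g,f$, in the natural norm,
\begin{equation}\label{taylor}
\psi(t,\bar\Theta+\epsilon\Theta^{(1)}+\epsilon^2\Theta^{(2)},\bar u)=\bar\psi+\epsilon\D_1\psi+\epsilon^2\D_2\psi+o(\epsilon^2),
\end{equation}
and likewise for $h(X_T)$ and $\Phi(X_T,Y_0)$. Indeed, the remainder divided by $\epsilon^2$ tends to zero pointwise. To dominate it for $b,\sigma,h,g$, remove $\epsilon^2\Theta^{(2)}$ by the Lipschitz bound and then apply Taylor's formula. This gives the bound $C(|x^{(1)}|^2+|x^{(2)}|)$ for $b,\sigma,h$, and $C(|\Theta^{(1)}|^2+|\Theta^{(2)}|)$ for $g$. For $f$ a bound is $C(1+|\bar\Theta|^2+|\bar u|^2+|\Theta^{(1)}|^2+|\Theta^{(2)}|^2)$, and the analogous bound holds for $\Phi$.

By \eqref{phases}, $\psi^{[0]}$ also has the expansion \eqref{taylor}. Moreover,
\[
\psi^{[1]}=\bar\psi+\delta\psi+O(\epsilon),\qquad
\sigma^{[1]}=\sigma(t,\bar x,v)+\epsilon\sigma_x(t,\bar x,v)x^{(1)}+o(\epsilon).
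\]
Consequently $\sum_i\theta_i\|\Sigma G^i-\sigma^{[i]}\|_2^2=o(\epsilon^4)$, and for $\psi=b,g,f$,
\[
\sum_i\theta_i\psi^{[i]}=\bar\psi+\epsilon\D_1\psi+\epsilon^2(\D_2\psi+\delta\psi)+o(\epsilon^2).
\]
Comparing with the drifts of $X$ and $Y$ and with $Y_T$, we get $\mathcal R=o(\epsilon^2)$, while $\mathcal B$ stays bounded.

The term of order $\epsilon$ in $J_{\rm mix}$ vanishes, because $\Theta^{(1)}$ changes sign when $W'$ is replaced by $-W'$. Lemma~\ref{mix} thus gives
\[
J(\bar u)\le J(\bar u)+\epsilon^2\,\E\Big[\int_0^T(\D_2f+\delta f)\,\dd t+\D_2\Phi\Big]+o(\epsilon^2).
\]
Divide by $\epsilon^2$ and let $\epsilon\to0$.
\end{proof}

\subsection{Stochastic maximum principles}

We use the Hamiltonian and the adjoint equation of \cite{LSW}:
\[
H(t,\Theta,u)=\ip{q_t}{b(t,x,u)}+\ip{\varpi_t}{\sigma(t,x,u)}-\ip{p_t}{g(t,\Theta,u)}+f(t,\Theta,u),
\]
\begin{equation}\label{adj}
\left\{\begin{aligned}
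&\dd p_t=-\bar H_y\,\dd t-\bar H_z\,\dd W_t, && p_0=-\E[\bar\Phi_y],\\
&\dd q_t=-\bar H_x\,\dd t+\varpi_t\,\dd W_t, && q_T=\bar\Phi_x-\bar h_x^\top p_T .
\end{aligned}\right.
\end{equation}
Solving first for $p$ and then for $(q,\varpi)$ gives a unique solution with $\|p\|_*+\|q\|_*+\|\varpi\|_2<\infty$. For $v\in U$ and $\zeta\in\R^{m\times d}$, define
\begin{equation}\label{EM}
\mathcal E_t(v,\zeta)=H(t,\bar x_t,\bar y_t,\bar z_t+\zeta,v)-\bar H-\ip{\bar H_z}{\zeta},\qquad
M_t=\bar\sigma_t^\top\varpi_t-\bar z_t^\top\bar H_z .
\end{equation}

\begin{theorem}\label{thm1}
Assume (H1)--(H2), and let $\bar u$ be optimal for Problem (FBIT). The following holds outside a single $\dd t\otimes\mathbb P$-null set. The block $(M_t^{ij})_{i,j>d_0}$ is symmetric, and
\begin{equation}\label{smp1}
\mathcal E_t(v,\bar z_t\Delta)+\tfrac12\ip{M_t\Delta}{\Delta}\ge0
\end{equation}
for all $v\in U$ and $\Delta\in\mathbb D$ such that $\delta\sigma_t(v)=\bar\sigma_t\Delta$.
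\end{theorem}

Under (H3) we also introduce the symmetric second-order adjoint of \cite{P90,H}:
\begin{equation}\label{P}
\left\{\begin{aligned}
\dd P_t&=-\Big[\bar b_x^\top P_t+P_t\bar b_x+\sum_j\big((\bar\sigma^j_x)^\top P_t\bar\sigma^j_x+(\bar\sigma^j_x)^\top Q^j_t+Q^j_t\bar\sigma^j_x\big)
+K_t^\top\bar H_{\Theta\Theta}K_t\Big]\dd t\\
&\qquad+\sum_jQ^j_t\,\dd W^j_t,\\
P_T&=\bar\Phi_{xx}-\sum_ip^i_T\bar h^i_{xx}.
\end{aligned}\right.
\end{equation}
We have $|K^\top\bar H_{\Theta\Theta}K|\le C(|q|+|\varpi|)+C(1+|p|)|K|^2$, so (F1) applies with $\beta=3/2$. Put $N_t=\varpi_t-\Pi_t^\top\bar H_z$.

\begin{theorem}\label{thm2}
Assume (H1)--(H3), and let $\bar u$ be optimal for Problem (FBIT). Outside a single $\dd t\otimes\mathbb P$-null set, for all $v\in U$ and all $\Delta\in\mathbb D$,
\begin{equation}\label{smp2}
\mathcal E_t(v,\bar z_t\Delta+\Pi_t\rho)+\tfrac12\ip{M_t\Delta}{\Delta}+\ip{N_t\Delta}{\rho}+\tfrac12\ip{P_t\rho}{\rho}\ge0,
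\end{equation}
where $\rho=\delta\sigma_t(v)-\bar\sigma_t\Delta$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Take $(v,\Delta,\Upsilon)$ as in Case A for Theorem~\ref{thm1}, and as in Case B for Theorem~\ref{thm2}. In Case A put $P=0$.

Apply It\^o's formula to $\ip{q}{x^{(2)}}+\ip{p}{y^{(2)}}$. The stochastic integrals are martingales by the Burkholder--Davis--Gundy inequality. Since $y_0^{(2)}$ is deterministic, $-\ip{p_0}{y_0^{(2)}}=\E\ip{\bar\Phi_y}{y^{(2)}_0}$. Using also $y_0^{(1)}=0$, we obtain
\begin{align*}
\E\Big[\D_2\Phi-\tfrac12\ip{P_Tx^{(1)}_T}{x^{(1)}_T}\Big]
=\E\int_0^T\Big(&-\D_2f+\tfrac12\bar H_{\Theta\Theta}(\Theta^{(1)},\Theta^{(1)})+\ip{q}{\delta b}-\ip{p}{\delta g}\\
&+\ip{M}{A}+\ip{N}{\rho\Gamma^\top}\Big)\dd t .
\end{align*}
In Case B, $P$ has zero covariation with $W'$, and $x^{(1)}$ has all moments. It\^o's formula for $\ip{Px^{(1)}}{x^{(1)}}$ therefore gives
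\[
\E\Big[\ip{P_Tx^{(1)}_T}{x^{(1)}_T}+\int_0^T\bar H_{\Theta\Theta}(\Theta^{(1)},\Theta^{(1)})\,\dd t\Big]=\E\int_0^T\ip{P\rho}{\rho}\,\dd t .
\]
In Case A both sides are zero. Next, by \eqref{GA} and the definitions of $M$, $N$ and $\zeta$,
\[
\ip{M}{A}+\ip{N}{\rho\Gamma^\top}
=\ip{\varpi}{\delta\sigma(v)}-\ip{\bar H_z}{\zeta}+\tfrac12\ip{M\Delta}{\Delta}+\ip{N\Delta}{\rho}+\ip{M}{\Upsilon}.
\]
Substituting these three identities in Lemma~\ref{varineq} yields
\begin{equation}\label{integral}
\E\int_0^T\Big(\mathcal E_t(v,\zeta)+\tfrac12\ip{M\Delta}{\Delta}+\ip{N\Delta}{\rho}+\tfrac12\ip{P\rho}{\rho}+\ip{M}{\Upsilon}\Big)\dd t\ge0 .
\end{equation}

For an integer $l$, consider the set of all $(t,\omega,v,\Delta,\Upsilon)$ with $v\in U$, $\Delta,\Upsilon\in\mathbb D$ and $\Upsilon^\top=-\Upsilon$, at which the integrand is negative and $|v|+|\Delta|+|\Upsilon|+|\rho|\le l$. In Case A, require also $\rho=0$. This set is measurable for the product of the progressive and the Borel $\sigma$-fields.

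Suppose that its projection on $[0,T]\times\Omega$ has positive measure. By (F2), after a change on a null set, it has a progressive selection. Extend the selection by $(\bar u,0,0)$, where $\rho$ and the integrand vanish. The resulting triple contradicts \eqref{integral}.

Letting $l\to\infty$, we conclude that outside one null set the integrand is nonnegative for all allowed $(v,\Delta,\Upsilon)$. The choice $\Upsilon=0$ gives \eqref{smp1} and \eqref{smp2}. The choice $v=\bar u_t$, $\Delta=0$ gives $\ip{M_t}{\Upsilon}=0$ for every skew-symmetric $\Upsilon\in\mathbb D$, which is the asserted symmetry.
\end{proof}

Let $\bar\sigma'_t$ and $\varpi'_t$ consist of the last $d-d_0$ columns of $\bar\sigma_t$ and $\varpi_t$. For deterministic data these are the whole matrices.

\begin{corollary}\label{rank}
Under the assumptions of Theorem~\ref{thm1}, the following holds at almost every point where $\bar\sigma_t'$ has rank $n$. Let $R_t$ be a right inverse of $\bar\sigma_t$ whose first $d_0$ rows vanish. Then, for every $v\in U$,
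\begin{equation}\label{full}
\mathcal E_t\big(v,\bar z_tR_t\,\delta\sigma_t(v)\big)+\tfrac12\ip{R_t^\top M_tR_t\,\delta\sigma_t(v)}{\delta\sigma_t(v)}\ge0 .
\end{equation}
\end{corollary}

\begin{proof}
Take $\Delta=R_t\,\delta\sigma_t(v)$ in \eqref{smp1}.
\end{proof}

\begin{corollary}\label{smaller}
Under the assumptions of Theorem~\ref{thm2}, let $d_0<d$ and let $g$ and $f$ be independent of $z$. Put $V_t=P_t\bar\sigma'_t-\varpi'_t$ and $S_t=(\bar\sigma_t')^\top V_t$. Then, almost everywhere, $S_t$ is symmetric and positive semi-definite, and for every $v\in U$,
\[
H(t,\bar\Theta_t,v)-\bar H+\tfrac12\ip{(P_t-V_tS_t^+V_t^\top)\,\delta\sigma_t(v)}{\delta\sigma_t(v)}\ge0,
\]
where $S_t^+$ is the Moore--Penrose inverse.
\end{corollary}

\begin{proof}
Here $\bar H_z=0$, so $M=\bar\sigma^\top\varpi$ and $N=\varpi$. By Theorem~\ref{thm1}, $S$ is symmetric. Let $\Delta'$ consist of the last $d-d_0$ rows of $\Delta$. Expanding \eqref{smp2} gives
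\[
H(t,\bar\Theta_t,v)-\bar H+\tfrac12\ip{P\delta\sigma}{\delta\sigma}-\ip{V\Delta'}{\delta\sigma}+\tfrac12\ip{S\Delta'}{\Delta'}\ge0 .
\]
Taking $v=\bar u_t$ shows that $S\ge0$. For general $v$, take $\Delta'=S^+V^\top\delta\sigma$.
\end{proof}

\begin{remark}
For $\Delta=0$, inequality \eqref{smp2} becomes
\begin{equation}\label{PengHu}
\mathcal E_t\big(v,\Pi_t\delta\sigma_t(v)\big)+\tfrac12\ip{P_t\delta\sigma_t(v)}{\delta\sigma_t(v)}\ge0 .
\end{equation}
This is the condition of Peng \cite{P90} and Hu \cite{H}, written for Problem (FBIT). If $d_0=d$, Theorem~\ref{thm2} says no more than this. Example~\ref{ex} shows that for deterministic data it says strictly more. For forward problems, the consequence $\operatorname{tr}S_t\ge0$ of Corollary~\ref{smaller} is known from dynamic programming \cite[Chapter 5]{YZ}.

Suppose that $U$ is convex and the data are $C^1$ in $(\Theta,u)$. Replace $v$ by $\bar u_t+s(v-\bar u_t)$ in \eqref{full} or \eqref{PengHu}, divide by $s$, and let $s\downarrow0$. This gives the inequality $\ip{\bar H_u}{v-\bar u_t}\ge0$ of \cite{LSW}. Without (H3), and at points where the rank condition fails, that inequality and Theorem~\ref{thm1} complement each other.
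\end{remark}

\begin{remark}\label{sharp}
Both restrictions in Theorem~\ref{thm1} are needed. Take $n=m=d=T=1$, $a=0$, $U=\R$, $b=g=0$, $\sigma=u$ and $h=x$, so that $y_0=0$.

\noindent (i) \emph{The range condition.} Let $f=-c|u|^{3/2}$ and $\Phi=|x-y|^{3/2}$. The inequalities of Doob, Burkholder--Davis--Gundy and Jensen give $c_0>0$ such that
\[
\E|x_1|^{3/2}\ge c_0\,\E\Big(\int_0^1u^2\dd t\Big)^{3/4}\ge c_0\,\E\int_0^1|u|^{3/2}\dd t .
\]
For $0<c\le c_0$ the control $\bar u=0$ is optimal, and the adjoint processes vanish. Then $\mathcal E_t(v,\zeta)=-c|v|^{3/2}$, which no finite multiple of $|\delta\sigma_t(v)|^2=v^2$ can compensate.

\noindent (ii) \emph{The condition $\Delta\in\mathbb D$.} Write $\arctan W_1=\int_0^1\bar u\,\dd W$, where $\bar u_t=\E[(1+W_1^2)^{-1}|\mathcal F_t]\in(0,1]$. Let $f=-\frac12(u-\bar u_t)^2$ and $\Phi=(x-\arctan W_1)^2$. Then $J(u)=\frac12\|u-\bar u\|_2^2$, so $\bar u$ is optimal. The adjoint processes and $M$ vanish. Thus \eqref{smp1} fails for every $v\ne\bar u_t$ with $\Delta=(v-\bar u_t)/\bar u_t$.
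\end{remark}

\section{Efficient strategies under nonconvex constraints}\label{sec3}

We return to the wealth equation \eqref{wealth}, with $y_t=\E[x_T|\mathcal F_t]$ and portfolios restricted to a Borel set $U\subseteq\R^d$.

\subsection{A general portfolio problem}

Let $J(u)=\E\Phi(x_T,\E x_T)$, where $\Phi$ is deterministic and satisfies (H2). No convexity is required. Examples are $\Phi=((y-x)^+)^\beta-\lambda x$ with $1<\beta\le2$, which include the semivariance. Here $d_0=0$, and \eqref{adj} reduces to
\begin{equation}\label{adjport}
\dd q_t=-r_tq_t\,\dd t+\varpi_t\,\dd W_t,\qquad q_T=\bar\Phi_x+\E[\bar\Phi_y].
\end{equation}

\begin{proposition}\label{static}
Let $\bar u$ be optimal. Almost everywhere on $\{\bar u_t\ne0\}$ there is a real number $\kappa_t$ such that
\begin{equation}\label{markowitz}
\varpi_t=\kappa_t\bar u_t^\top D_t,\qquad
\bar u_t\in\operatorname*{arg\,min}_{v\in U}\Big\{q_tB_tv+\frac{\kappa_t}2|D_t^\top v|^2\Big\}.
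\end{equation}
\end{proposition}

\begin{proof}
The row vector $\bar\sigma_t=\bar u_t^\top D_t$ is nonzero, and $M_t=\bar\sigma_t^\top\varpi_t$ is symmetric by Theorem~\ref{thm1}. Hence $\varpi_t=\kappa_t\bar\sigma_t$ for some $\kappa_t$. For every $v\in U$ there is $\Delta$ with $\bar\sigma_t\Delta=\delta\sigma_t(v)$, and then $\ip{M_t\Delta}{\Delta}=\kappa_t|\delta\sigma_t(v)|^2$. So \eqref{smp1} reads
\[
q_tB_t(v-\bar u_t)+\frac{\kappa_t}2\big(|D_t^\top v|^2-|D_t^\top\bar u_t|^2\big)\ge0 .\qedhere
\]
\end{proof}

\subsection{Mean-variance selection with a cardinality constraint}

Let $\Phi=(x-y)^2-\lambda x$ with $\lambda>0$. Suppose that $U\ne\{0\}$ is closed and invariant under multiplication by real numbers. This covers the portfolios that hold at most a prescribed number of stocks. Discounting preserves $U$, so we take $r=0$. The best available Sharpe ratio is the bounded function
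\[
\vartheta_t=\max\{B_tv:\ v\in U,\ |D_t^\top v|=1\}.
\]

\begin{proposition}\label{suff}
Let $\bar u\in\mathcal U_{ad}$ be nonzero almost everywhere, and let $(q,\varpi)$ solve \eqref{adjport} along it. Then $\bar u$ is optimal if and only if \eqref{markowitz} holds almost everywhere for some $\kappa_t$. In that case
\begin{equation}\label{point}
\E\bar x_T=a+\frac\lambda2\big(e^{\int_0^T\vartheta^2\dd t}-1\big),\qquad
\Var[\bar x_T]=\frac{\lambda^2}4\big(e^{\int_0^T\vartheta^2\dd t}-1\big).
\end{equation}
\end{proposition}

\begin{proof}
Necessity is Proposition~\ref{static}. Assume \eqref{markowitz}. Minimality on the line through $\bar u_t$ gives $\kappa_t\ge0$ and
\begin{equation}\label{line}
q_tB_t\bar u_t+\kappa_t|D_t^\top\bar u_t|^2=0 .
\end{equation}
If $\kappa_t>0$, the minimum in \eqref{markowitz} equals both $-\frac12\kappa_t|D_t^\top\bar u_t|^2$ and $-q_t^2\vartheta_t^2/(2\kappa_t)$. If $\kappa_t=0$, finiteness of the minimum forces $q_t\vartheta_t=0$. In both cases $|\varpi_t|=\vartheta_t|q_t|$.

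Now $q_T=2(\bar x_T-\E\bar x_T)-\lambda$ and $q_0=-\lambda$. Hence $\E q_T^2=\lambda^2e^{\int_0^T\vartheta^2\dd t}$, which gives the variance in \eqref{point}. By \eqref{line}, $q\bar x$ is a martingale, so $2\Var[\bar x_T]-\lambda\E\bar x_T=-\lambda a$. This gives the mean in \eqref{point}, and also
\[
J(\bar u)=-\lambda a-\frac{\lambda^2}4(\eta_0^{-1}-1),\qquad\text{where }\eta_t=e^{-\int_t^T\vartheta^2\dd s}.
\]

For any $u\in\mathcal U_{ad}$ we have $|B_tu_t|\le\vartheta_t|D_t^\top u_t|$. By It\^o's formula, $\eta_t(x_t-c)^2$ is then a submartingale for each $c\in\R$. Choosing $c=\E x_T+\lambda/2$ gives $\Var[x_T]+\lambda^2/4\ge\eta_0(c-a)^2$. Therefore
\[
J(u)\ge\eta_0(c-a)^2-\lambda(c-a)+\frac{\lambda^2}4-\lambda a\ge J(\bar u).\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $\vartheta>0$, and let $v_t^*$ be a measurable maximizer in the definition of $\vartheta_t$. With $c=a+\lambda/(2\eta_0)$, the feedback $\bar u_t=\vartheta_t(c-\bar x_t)v_t^*$ is nonzero and satisfies \eqref{markowitz}, with $q_t=2\eta_t(\bar x_t-c)$ and $\kappa_t=2\eta_t$. Linear-quadratic problems on cones can also be solved by the Riccati method of \cite{HZ}. The point of Proposition~\ref{suff} is that the necessary condition itself identifies the optimum. The next example shows that \eqref{PengHu} does not.
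\end{remark}

\begin{example}\label{ex}
Let $d=2$, $D_t=I$, $B_t=(1,e^{T-t})$ and $U=\{v:v_1v_2=0\}$. Thus only one stock may be held at a time, and the second has the higher Sharpe ratio for all $t<T$. Consider the strategy that holds only the first stock,
\[
u_t=(w_t,0)^\top,\qquad w_t=a+\tfrac\lambda2e^T-x_t .
\]
Then $\dd w=-w\,\dd t-w\,\dd W^1$, so $w>0$ and $\E w_T=\lambda/2$. The adjoint processes along $u$ are
\[
q_t=-2e^{t-T}w_t,\qquad \varpi_t=(2e^{t-T}w_t,0),\qquad P_t=2,
\]
and $\mathcal E_t(v,\zeta)=-2w_tv_2$.

The left side of \eqref{PengHu} equals $(v_1-w_t)^2$ if $v_2=0$, and $(v_2-w_t)^2$ if $v_1=0$. So $u$ satisfies the condition of Peng and Hu on all of $U$.

For $v=(0,w_t)^\top$, however, the left side of \eqref{smp1} equals $2w_t^2(e^{t-T}-1)$, which is negative for all $t<T$. Hence Theorem~\ref{thm1} rejects $u$. So does Theorem~\ref{thm2}, since \eqref{smp2} contains \eqref{smp1}.
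\end{example}

\section{Conclusion}\label{sec4}

By varying the noise together with the control, we obtained minimum conditions for forward-backward systems with initial-terminal cost coupling on arbitrary Borel control domains. For deterministic $C^1$ data satisfying (H1)--(H2), the first-order adjoint equation alone gives a global SMP wherever the optimal diffusion has full row rank. Under (H3), the same construction strengthens the condition of Peng and Hu with no rank assumption. For random data, both gains are limited to the Brownian components that do not enter the data. Our proofs use global optimality and the Lipschitz stability of a decoupled system. Fully coupled systems and quadratic generators are not covered.

\end{document}
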